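# The Approximation Threshold of the Edge Metric Dimension Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to first order, the best polynomial-time approximation ratio for the edge metric dimension problem on connected graphs with $n$ vertices and $m$ edges. For every constant $c\ge0$ we give a polynomial-time algorithm with ratio $\max\{1,\ln m-c\}$, which also handles vertex weights. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has ratio $(2-\varepsilon)\ln n$ for a fixed $\varepsilon>0$, even on graphs of diameter two. We also show, unconditionally, that the greedy algorithm of Huang et al. can be off by a factor $(2-\varepsilon)\ln n$. Hence the ratio $1+\ln n+\ln(\log_2 n)$ stated for it does not hold. Our algorithm improves on its corrected ratio $1+\ln m+\ln(\log_2 m)$.

**Keywords:** Edge metric dimension · Approximation algorithms · Inapproximability · Submodular function · Projection games

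## 1 Introduction

Slater [17] and, independently, Harary and Melter [8] asked how many landmarks are needed to identify each vertex of a graph by its distances to them. This number is the *metric dimension* of the graph.

Khuller et al. [12] approximated the metric dimension of an $n$-vertex graph within $2\ln n+O(1)$ by a reduction to set cover. Beerliova et al. [1] proved a logarithmic inapproximability bound. Berman et al. [2] introduced an entropy potential for the test set problem. Hauptmann et al. [9] used it to approximate the metric dimension within $1+\ln n+\ln(\log_2 n)$. They also excluded the ratio $(1-\varepsilon)\ln n$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. Chen et al. [4] adapted the entropy method to weighted doubly resolving sets and to the weighted metric dimension.

We are concerned with identifying edges. Let $G=(V,E)$ be a simple connected graph with $n$ vertices and $m\ge2$ edges. The distance from a vertex $v$ to an edge $e=xy$ is $d(v,e)=\min\{d(v,x),d(v,y)\}$, and $v$ *distinguishes* $e$ and $e'$ if $d(v,e)\ne d(v,e')$. An *edge metric generator*, or simply a *generator*, is a vertex set that contains a distinguishing vertex for each pair of distinct edges. The least size of a generator is the *edge metric dimension* $\dim_e(G)$. The edge metric dimension problem (EMDP) asks for a smallest generator. The weighted EMDP asks for a lightest one, given positive rational vertex weights $w$.

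Kelenc et al. [11] introduced the EMDP, proved it NP-hard and gave an $O(\log m)$-approximation; see [13] for a survey. Huang et al. [10, Theorem 3.2] stated the ratio $1+\ln n+\ln(\log_2 n)$ for the entropy greedy algorithm. Their proof takes the total potential to be $\log_2(n!)$. The potential is defined on partitions of $E$, however, so this value should be $\log_2(m!)$. After this correction their argument gives
$$1+\ln m+\ln(\log_2 m),\tag{1}$$
which is the best earlier guarantee known to us. On dense graphs, (1) is about twice the stated ratio. This leaves open whether the EMDP, like its vertex version, can be approximated within $(1+o(1))\ln n$.

We improve (1) and settle this question.

- For every constant $c\ge 0$, the weighted EMDP has a polynomial-time algorithm with ratio $\max\{1,\ln m-c\}$ (Theorem 3.2).
- Unless $\mathrm P=\mathrm{NP}$, the leading term is optimal at every density. The threshold is $2\ln n$ in general, and $\alpha\ln n$ on graphs with $m\le2n^\alpha$, for each rational $\alpha\in[1,2]$ (Theorem 4.7).
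- On infinitely many graphs, every run of the algorithm of [10] returns more than $(2-\varepsilon)\ln n$ times the optimum (Theorem 5.1).

Our algorithm stops the greedy process early and finishes exactly, as Cygan et al. [5] did for set cover. This is efficient because the entropy also bounds the number of states of the exact computation. Our lower bound follows the partition-system reductions for set cover of Lund and Yannakakis [14], Feige [7] and Moshkovitz [15], starting from a theorem of Dinur and Steurer [6]. Its main new ingredient is a nearly optimal partition system whose ground set is a Cartesian product and whose parts are rectangles. This lets a graph on $n$ vertices carry almost $n^2$ covering constraints.

Section 2 presents the algorithm and Sect. 3 analyzes it. Section 4 proves the matching lower bound, and Sect. 5 treats the greedy algorithm.

## 2 Approximation Algorithm

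We first record the properties of the potential of [2, 10], then show how to complete a partial solution optimally, and then state the algorithm.

**Definition 2.1.** For $\Gamma\subseteq V$, let $\Pi(\Gamma)$ be the partition of $E$ in which two edges share a class when no vertex of $\Gamma$ distinguishes them. Put
$$H(\Gamma)=\log_2\prod_{C\in\Pi(\Gamma)}|C|!,\qquad \Delta_vH(\Gamma)=H(\Gamma)-H(\Gamma\cup\{v\}).$$

Thus $\Gamma$ is a generator exactly when $H(\Gamma)=0$. Moreover $H(V)=0$ and $H(\emptyset)=\log_2(m!)\le m\log_2m$. The next lemma is essentially in [2, 10]; we include a short proof.

**Lemma 2.2.** *Fix $S\subseteq V$. The quantity $H(\Gamma)-H(\Gamma\cup S)$ is either $0$ or at least $1$, does not increase when $\Gamma$ grows, and is at most $\sum_{v\in S}\Delta_vH(\Gamma)$.*

*Proof.* The permutations of $E$ that map each class of $\Pi(\Gamma)$ to itself form a group $\mathfrak S_\Gamma$ of order $2^{H(\Gamma)}$. It acts on functions on $E$, and the stabilizer of $d(v,\cdot)$ is $\mathfrak S_{\Gamma\cup\{v\}}$. So $2^{\Delta_vH(\Gamma)}$ is the size of the orbit of $d(v,\cdot)$. This is a positive integer, and it cannot increase when $\Gamma$ grows, because the group is replaced by a subgroup. Adding the vertices of $S$ one at a time gives all three assertions. □

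**Lemma 2.3.** *Given $\Gamma\subseteq V$, a lightest set $S$ such that $\Gamma\cup S$ is a generator can be found in time $2^{H(\Gamma)}$ times a polynomial in the input size.*

*Proof.* Every refinement of $\Pi(\Gamma)$ is the cycle partition of some member of $\mathfrak S_\Gamma$. Hence there are at most $2^{H(\Gamma)}$ refinements.

Form a digraph on these refinements. For each $v\in V$, an arc with label $v$ and length $w(v)$ leads from a partition to the one obtained by splitting its classes according to $d(v,\cdot)$. A walk from $\Pi(\Gamma)$ with label set $S$ ends at $\Pi(\Gamma\cup S)$. So the labels of a shortest path from $\Pi(\Gamma)$ to the partition into singletons form the required set. Dijkstra's algorithm finds this path, generating partitions as it reaches them. □

The algorithm has a fixed positive integer parameter $\kappa$.

**Algorithm 1**

Input: a connected graph $G=(V,E)$ with positive vertex weights $w$.
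Output: a generator of $G$.

1. Start with $\Gamma=\emptyset$.
2. While $H(\Gamma)>\kappa\log_2m$, add to $\Gamma$ a vertex $v$ for which $\Delta_vH(\Gamma)/w(v)$ is at least $\frac m{m+1}$ times its maximum over $V$.
3. Compute $S$ by Lemma 2.3 and return $\Gamma\cup S$.

The test in Step 2 compares the integers $2^{H(\Gamma)}$ and $m^\kappa$. The factor $\frac m{m+1}$ allows the logarithms to be evaluated with $O(\log m)$ bits of precision.

## 3 Theoretical Analysis

Let $\Gamma^*$ be a lightest generator and put $\mathrm{opt}=w(\Gamma^*)$. We bound the cost of Step 2 by the usual argument for submodular cover [18].

**Lemma 3.1.** *If Step 2 adds at least one vertex, then the vertices it adds have total weight at most $(2+\ln(m/\kappa))\,\mathrm{opt}$.*

*Proof.* By Lemma 2.2, $H(\Gamma)\le\sum_{v\in\Gamma^*}\Delta_vH(\Gamma)$. So some $v$ has $\Delta_vH(\Gamma)/w(v)\ge H(\Gamma)/\mathrm{opt}$. In particular, each iteration adds a new vertex.

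Let $v_1,\dots,v_r$ be the added vertices, and let $H_i=H(\{v_1,\dots,v_i\})$. Then
$$w(v_i)\le\Big(1+\frac1m\Big)\frac{H_{i-1}-H_i}{H_{i-1}}\,\mathrm{opt}.$$
The quotient $(H_{i-1}-H_i)/H_{i-1}$ is at most $\ln(H_{i-1}/H_i)$ for $i<r$, and at most $1$ for $i=r$. Since $H_0\le m\log_2m$ and $H_{r-1}>\kappa\log_2m$, the total weight is at most $(1+\frac1m)(1+\ln(m/\kappa))\,\mathrm{opt}$. The lemma follows because $1+\ln(m/\kappa)\le m$. □

**Theorem 3.2.** *For every constant $c\ge0$, Algorithm 1 with $\kappa=\lceil e^{c+3}\rceil$ runs in polynomial time and approximates the weighted EMDP within $\max\{1,\ln m-c\}$.*

*Proof.* Step 2 has at most $n$ iterations, and Step 3 takes $m^\kappa$ times polynomial time. Since $\Gamma\cup\Gamma^*$ is a generator, $w(S)\le\mathrm{opt}$. If Step 2 adds nothing, the output is optimal. Otherwise Lemma 3.1 bounds the ratio by $3+\ln(m/\kappa)\le\ln m-c$. □

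The same proof, applied to partitions of $V$, gives the ratio $\max\{1,\ln n-c\}$ for the weighted metric dimension problem.

## 4 Inapproximability

We construct the product partition system, use it to show that covering a grid by given rectangles is hard, and then encode that problem in a graph. Write $[k]=\{1,\dots,k\}$. In the next two lemmas $k\ge2$ is a fixed power of two, $\rho=1-k^{-2}$, and implied constants may depend on $k$.

**Definition 4.1.** A *pattern* on a finite set $\Sigma$ is a map $\psi:J\to[k]^2$ with $J\subseteq\Sigma$. Its *size* is $|J|$. A pair of functions $x,y:\Sigma\to[k]$ *avoids* $\psi$ if $(x(j),y(j))\ne\psi(j)$ for all $j\in J$. A pair $(\mathcal X,\mathcal Y)$ of families of such functions is *$t$-avoiding* if every pattern of size at most $t$ is avoided by a member of $\mathcal X\times\mathcal Y$.

A random pair of functions avoids a pattern of size $t$ with probability $\rho^t$. We show that about $\rho^{-t/2}$ functions on each side suffice.

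**Lemma 4.2.** *For $s\ge2$, an $s$-avoiding pair on $[s^4]$ in which both families have size at most $\rho^{-s/2}s^{O(1)}$ can be constructed deterministically in time $2^{O(s^2)}$.*

*Proof.* Put $p=s^4$ and $q=\lceil\rho^{-s/2}\rceil$. Choose random functions $x_1,\dots,x_q:[p]\to[k]$ whose $pq$ values are uniform and $2s$-wise independent. To do so, take a field of characteristic two with between $kpq$ and $2kpq$ elements. Evaluate a random polynomial of degree less than $2s$ at $pq$ distinct points, and keep $\log_2k$ bits of each value. Choose $y_1,\dots,y_q$ independently in the same way. The whole sample space has size $2^{O(s^2)}$.

Fix a pattern of size $s$. Let $U$ count the pairs $(a,b)\in[q]^2$ for which $(x_a,y_b)$ avoids it. Then $\eta:=\mathbb EU=q^2\rho^s\ge1$.

If $a\ne a'$ and $b\ne b'$, both $(a,b)$ and $(a',b')$ are counted with probability $\rho^{2s}$. If exactly one of $a=a'$ and $b=b'$ holds, inclusion–exclusion in each coordinate shows that this probability is
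$$(1-2k^{-2}+k^{-3})^s\le\big(1-\tfrac32k^{-2}\big)^s\le\rho^{3s/2}.$$
Therefore
$$\mathbb EU^2\le q^4\rho^{2s}+2q^3\rho^{3s/2}+q^2\rho^s=\eta^2+2\eta^{3/2}+\eta\le4\eta^2,$$
and $\Pr[U>0]\ge1/4$ by the Cauchy–Schwarz inequality.

Consequently, for any collection of patterns of size $s$, some sample point supplies avoiding pairs for at least a quarter of them. Start with all patterns of size $s$, of which there are at most $(pk^2)^s$. Find such a sample point by exhaustive search, add its functions to the two families, and repeat with the remaining patterns. The process ends after $O(s\log s)$ rounds. Smaller patterns are avoided too, since they extend to patterns of size $s$. □

We pass to larger patterns by the hashing and splitting technique of Naor et al. [16].

**Lemma 4.3.** *Let $t=s^2$ with $s\ge2$. A $t$-avoiding pair on $\Sigma$ in which both families have size at most*
$$|\Sigma|^2\exp\Big(\frac t{2(k^2-1)}+O(s\log s)\Big)$$
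*can be constructed deterministically in time $|\Sigma|^{O(1)}2^{O(t)}$.*

*Proof.* Let $p=t^2$ and take $(\mathcal X_0,\mathcal Y_0)$ from Lemma 4.2. Carter and Wegman [3] give an explicit family of at most $4|\Sigma|^2$ maps $h:\Sigma\to[p]$ in which any two distinct elements collide under at most a $1/p$ fraction of the maps. As $\binom t2<p$, every set of at most $t$ elements is mapped injectively by some $h$.

Choose a map $h$ from this family, a division of $[p]$ into consecutive, possibly empty intervals $D_1,\dots,D_s$, and functions $x_1,\dots,x_s\in\mathcal X_0$. Define $x(j)=x_r(h(j))$, where $r$ is the index with $h(j)\in D_r$. Let $\mathcal X$ consist of all functions $x$ so obtained, and define $\mathcal Y$ likewise from $\mathcal Y_0$. Each family has size at most
$$4|\Sigma|^2(p+1)^s\big(\rho^{-s/2}s^{O(1)}\big)^s.$$
This is within the stated bound because $\ln(1/\rho)\le1/(k^2-1)$.

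Given a pattern on $J$ with $|J|\le t$, take $h$ injective on $J$, and take intervals that each contain at most $s$ points of $h(J)$. The pattern induces on each $D_r$ a pattern of size at most $s$, which is avoided by some $(x_r,y_r)\in\mathcal X_0\times\mathcal Y_0$. The resulting $(x,y)$ avoids the whole pattern. □

A *projection game* consists of a bipartite multigraph with sides $A,B$ and edge set $F$, an alphabet $\Sigma$, and a possibly partial map $\pi_e:\Sigma\to\Sigma$ for each $e\in F$. Write $a(e)\in A$ and $b(e)\in B$ for the ends of $e$. A labeling $\phi:A\cup B\to\Sigma$ *satisfies* $e$ if $\pi_e(\phi(a(e)))=\phi(b(e))$. The *value* of the game is the largest fraction of edges satisfied by a labeling. A game of *size* $\nu$ has $|F|,|\Sigma|\le\nu$. We use the following result with exponent $4$.

**Theorem 4.4** (Dinur and Steurer [6, Corollary 1.4]). *For every constant $\gamma>0$, it is NP-hard to decide whether a projection game of size $\nu$ has value $1$ or value at most $(\log\nu)^{-\gamma}$.*

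A *rectangle system* consists of nonempty finite sets $X,Y$ and a list of $M$ rectangles $P_j\times Q_j$ with $P_j\subsetneq X$ and $Q_j\subseteq Y$. Let $\tau$ be the least number of listed rectangles that cover $X\times Y$, with $\tau=\infty$ if there is no cover. Let $\tau^*$ be the least total weight of a fractional cover, that is, of a nonnegative weighting of the rectangles under which every cell receives weight at least $1$.

**Lemma 4.5.** *Fix $\delta\in(0,1)$. From a projection game of sufficiently large size $\nu$, one can compute in time $\nu^{O(1)}$ a rectangle system and an integer $K\ge\nu$ with the following properties, where $N=(|X|+|Y|)(M+K)$.*

1. *If the game has value $1$, then $\tau\le K$.*
2. *If the game has value at most $(\log\nu)^{-4}$, then $\tau>(2-\delta)K\ln N$.*
3. *If every $\pi_e$ is a permutation, then $\tau^*\le K$.*

*Proof.* Choose a power of two $k\ge2$, and then an integer $C$, so large that
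$$\frac{k^2}{2(k^2-1)}+\frac{k^2(3k^2+5)}C<\frac1{2-\delta}.\tag{2}$$
Let $t$ be a perfect square with $C\ln\nu\le t=O(\log\nu)$. Lemma 4.3 gives a $t$-avoiding pair $(\mathcal X,\mathcal Y)$ on $\Sigma$ in time $\nu^{O(1)}$.

*Balancing the game.* Replace each $a\in A$ by $\nu\deg(a)$ copies, each inheriting all edges of $a$ with their maps. Let $\mu$ be the distribution that picks a uniform original edge and then a uniform copy of it. From now on $A$ and $F$ refer to the new game. Then $\nu\le|A|\le\nu^2$ and $|F|\le\nu^3$, and $a(e)$ is uniform on $A$ when $e\sim\mu$.

A labeling that satisfies all original edges lifts to one that satisfies all new edges. Conversely, any labeling of the new game satisfies a set of edges of $\mu$-measure at most the original value. To see this, give each original vertex of $A$ the label of a random copy.

*Construction.* Put $I=[k]^2$. A *block* is a tuple $\beta=(e_i)_{i\in I}$ of edges, not necessarily distinct, with a common end in $B$. Let $\mathcal B$ be the set of blocks, so that $|\mathcal B|\le\nu^{3k^2}$. Put
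$$X=\mathcal B\times\mathcal X,\qquad Y=\mathcal B\times\mathcal Y.$$
For each $a\in A$, $i=(i_1,i_2)\in I$ and $\sigma\in\Sigma$, list the rectangle $R(a,i,\sigma)=P\times Q$, where
$$P=\{(\beta,x):a(e_i)=a,\ x(\pi_{e_i}(\sigma))=i_1\},$$
$$Q=\{(\beta,y):a(e_i)=a,\ y(\pi_{e_i}(\sigma))=i_2\}.$$
A condition involving an undefined projection is taken to be false.

Number the blocks $0,\dots,|\mathcal B|-1$ using $\ell=\lceil\log_2|\mathcal B|\rceil$ bits. For each position and each bit value, also list the rectangle formed by the rows whose block has that value and the columns whose block has the opposite value. These $2\ell$ *auxiliary* rectangles cover exactly the cells whose row and column belong to different blocks. We call the other cells *diagonal*.

Every listed rectangle omits the rows of some block, so we have a rectangle system. Set $K=k^2|A|+2\ell=(1+o(1))k^2|A|$. Since $M+K=O(\nu^3)$, Lemma 4.3 gives
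$$\ln N\le\frac t{2(k^2-1)}+(3k^2+5)\ln\nu+o(t).$$
Together with (2), this shows that for large $\nu$,
$$(2-\delta)K\ln N\le t|A|.\tag{3}$$

*Property 1.* Let $\phi$ satisfy all edges. Take the auxiliary rectangles and all $R(a,i,\phi(a))$. Consider a diagonal cell $((\beta,x),(\beta,y))$. Let $j$ be the label of the common end of the edges of $\beta$, and put $i=(x(j),y(j))$. The cell lies in $R(a(e_i),i,\phi(a(e_i)))$.

*Property 3.* Give weight $1$ to each auxiliary rectangle and weight $1/|\Sigma|$ to each other rectangle. The total weight is $K$. For each $j\in\Sigma$, the diagonal cell above lies in $R(a(e_i),i,\pi_{e_i}^{-1}(j))$, where $i=(x(j),y(j))$. These are $|\Sigma|$ different entries of the list.

*Property 2.* By (3), it suffices to rule out a cover by at most $t|A|$ rectangles. Suppose one exists, and let $\Lambda(a,i)$ be the set of $\sigma$ for which it uses $R(a,i,\sigma)$. For a block $\beta$ put
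$$\lambda(\beta)=\sum_{i\in I}|\Lambda(a(e_i),i)|,\qquad J_i(\beta)=\pi_{e_i}\big(\Lambda(a(e_i),i)\big).$$
The cell $((\beta,x),(\beta,y))$ is covered only if $(x(j),y(j))=i$ for some $i\in I$ and $j\in J_i(\beta)$.

If $\lambda(\beta)\le t$, then two of the sets $J_i(\beta)$ intersect. Otherwise, sending each $j\in J_i(\beta)$ to $i$ would define a pattern of size at most $t$, and a pair $(x,y)$ avoiding it would give an uncovered cell.

Choose a random block by drawing $b\in B$ from the marginal of $\mu$, and then drawing the $e_i$ independently from $\mu$ conditioned on $b(e_i)=b$. Each $a(e_i)$ is uniform on $A$, so $\mathbb E\lambda\le t$. Since $\lambda$ is an integer, Markov's inequality gives $\Pr[\lambda\le t]\ge1/(t+1)$. Hence there are fixed $i\ne i'$ with
$$\Pr\big[\lambda(\beta)\le t\text{ and }J_i(\beta)\cap J_{i'}(\beta)\ne\emptyset\big]\ge\frac1{k^4(t+1)}.\tag{4}$$

Now label the vertices independently at random. Each $a\in A$ receives a uniform member of $\Lambda(a,i)$. Each $b\in B$ draws an edge $e'$ from $\mu$ conditioned on $b(e')=b$, draws a uniform $\sigma'\in\Lambda(a(e'),i')$, and receives $\pi_{e'}(\sigma')$. Use an arbitrary label whenever this rule is undefined.

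Take an independent $e\sim\mu$, and let $e'$ be the edge drawn by $b(e)$. The pair $(e,e')$ is distributed as $(e_i,e_{i'})$. By (4), with probability at least $1/(k^4(t+1))$ the two lists have at most $t$ members each and have a common projection. So $e$ is satisfied with probability at least
$$\frac1{k^4(t+1)t^2}=\Omega\big((\log\nu)^{-3}\big).$$
For large $\nu$, this contradicts the bound $(\log\nu)^{-4}$ on the value. □

We next associate a graph $G$ with a rectangle system that has $\tau<\infty$. Its *core* consists of three independent sets, called *parts*:
$$X,\qquad T=\{u^0,u^1:u\in Y\times[M]\},\qquad R=\{r_1,\dots,r_M\}.$$
We call $u^0$ and $u^1$ *twins*. The core has the following edges.

- Every vertex of $X$ is adjacent to every vertex of $T$.
- The vertex $r_j$ is adjacent to $x\in X$ exactly when $x\notin P_j$.
- The vertex $r_j$ is adjacent to $u^1$ exactly when $u\in Q_j\times[M]$. It is adjacent to no $u^0$.

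As in reductions for the metric dimension [1, 9], we add logarithmically many vertices that read binary names. Within each part, give the vertices names of $\lceil\log_2(|X|+M|Y|)\rceil$ bits, distinct except that twins share a name. Then add the following.

- Three sets $W_1,W_2,W_3$, whose union $W$ is independent. Each $W_a$ has one vertex for every choice of a part, a position and a bit value. That vertex is adjacent to those vertices of the part whose names have that value in that position.
- A clique $Z=\{z_a,z'_a:a\in[3]\}$. Outside $Z$, the neighborhood of $z_a$ is $X\cup T\cup(W\setminus W_a)$, and that of $z'_a$ is $X\cup R\cup(W\setminus W_a)$.

Put $L=W\cup Z$. The graph has $n=O(|X|+M|Y|)$ vertices, and $|L|=O(\log n)$.

**Lemma 4.6.** *The graph $G$ has diameter two and the following properties.*

1. *For $x\in X$ and $u=(y,i)$, the edges $xu^0$ and $xu^1$ are distinguished exactly by $u^0$, $u^1$ and the vertices $r_j$ with $(x,y)\in P_j\times Q_j$.*
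2. *Any two distinct edges that no vertex of $L$ distinguishes have the form $vu^0,vu^1$. If $v\notin X$ and $u=(y,i)$, they are distinguished by every $r_j$ with $y\in Q_j$.*
3. *If a generator has fewer than $M$ vertices, its vertices in $R$ represent a cover of $X\times Y$.*
4. *$\tau\le\dim_e(G)\le\tau+|L|$.*

*Proof.* A vertex $r_j$ and a vertex of $T$ have a common neighbor in $X\setminus P_j$. For any other two vertices outside $Z$, choose $a$ such that neither lies in $W_a$; then $z_a$ or $z'_a$ is a common neighbor. Finally, $Z$ is a dominating clique and $G$ is not complete. So the diameter is two. In particular, if $v$ is not an end of $e$, then $d(v,e)$ is $1$ when $v$ is adjacent to an end of $e$, and $2$ otherwise.

(1) Both twins distinguish the two edges, and $x$ does not. Any other vertex distinguishes them exactly when it is adjacent to just one twin and is not adjacent to $x$. These are the stated vertices $r_j$.

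(2) The two edges have the same ends in $L$, since these are the vertices of $L$ at distance $0$. As the edges are distinct, there is at most one such end. Choose $a$ so that this end, if present, has no neighbor in $W_a$. For either edge $e$ and any $h\in W_a$, we then have $d(h,e)\le1$ exactly when $h$ is adjacent to a core end of $e$.

An edge has at most one end in each part. So the distances from $W_a$ determine the parts and names of its core ends. The two edges therefore differ only by an exchange of twins.

A common neighbor $v\notin X$ of two twins is either some $z_a$ or a vertex of $W$ that reads names in $T$. It has no neighbor in $R$. Hence $y\in Q_j$ implies $d(r_j,vu^1)=1$ and $d(r_j,vu^0)=2$.

(3) For each $y\in Y$ there is some $u=(y,i)$ such that the generator contains neither $u^0$ nor $u^1$. Apply (1) to this $u$ and each $x\in X$.

(4) The lower bound follows from (3) and $\tau\le M$. By (1) and (2), the set $L$ together with the vertices $r_j$ of a cover is a generator. □

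**Theorem 4.7.** *Fix $\varepsilon\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates the unweighted EMDP*

1. *within $(2-\varepsilon)\ln n$ on graphs of diameter two, or*
2. *within $(\alpha-\varepsilon)\ln n$ on graphs with $m\le2n^\alpha$, for any fixed rational $\alpha\in[1,2]$.*

*This holds even if the ratio is required only for sufficiently large $n$.*

*Proof.* Apply Lemma 4.5 with $\delta=\varepsilon/2$ to a game from Theorem 4.4. If the listed rectangles do not cover $X\times Y$, the value is not $1$ and the game is decided. Otherwise build $G$, and let $n_0=O(N)$ be its order.

We have $|L|=O(\log\nu)=o(K)$. By Lemma 4.6, $\dim_e(G)\le(1+o(1))K$ if the value is $1$, and $\dim_e(G)>(2-\varepsilon/2)K\ln N$ if the value is at most $(\log\nu)^{-4}$. In the first case, an algorithm as in (1) returns at most $(2-\varepsilon+o(1))K\ln N$ vertices. It therefore tells the two cases apart.

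For (2), attach a pendant path to one vertex of $G$ so that the new graph $G'$ has $n=\lceil n_0^{2/\alpha}\rceil$ vertices. It has at most $n_0^2+n\le2n^\alpha$ edges. Each new vertex distinguishes the same pairs of old edges as the attachment vertex. The far end of the path distinguishes every pair that includes a new edge. Hence
$$\dim_e(G)\le\dim_e(G')\le\dim_e(G)+1.$$
Since $(\alpha-\varepsilon)\ln n\le(2-\varepsilon+o(1))\ln N$, the same argument applies. □

On graphs with $m\le2n^\alpha$, Theorem 3.2 with $c=1$ gives ratio at most $\alpha\ln n$. So the two theorems match to first order.

## 5 Worst Case of the Greedy Algorithm

The algorithm of [10] starts from $\Gamma=\emptyset$ and adds a vertex maximizing $\Delta_vH(\Gamma)$ until $H(\Gamma)=0$. For this algorithm the lower bound needs no complexity assumption.

**Theorem 5.1.** *For every $\varepsilon>0$ there are arbitrarily large graphs $G$ of diameter two on which the greedy algorithm, however it breaks ties, returns more than $(2-\varepsilon)\ln n\cdot\dim_e(G)$ vertices.*

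*Proof.* Fix $\delta\in(0,1)$ with $(2-\delta)/(1+2\delta)>2-\varepsilon$. Consider the game with one vertex on each side, alphabet $\mathbb Z_\nu$, and $\nu$ parallel edges carrying the $\nu$ cyclic shifts. Its value is $1/\nu$. For large $\nu$, Lemma 4.5 gives a rectangle system with
$$\tau^*\le K,\qquad(2-\delta)K\ln N<\tau\le M.$$

Put $K'=\lceil(1+2\delta)K\rceil$ and form a new system with rows $X\times[K']$ and columns $Y$. It has the *old* rectangles $(P_j\times[K'])\times Q_j$ and the *layers* $(X\times\{i\})\times Y$ for $i\in[K']$. Let $G$ be its graph, and identify each rectangle with its vertex in $R$. Then $n=O(N)$. The layers form a cover, so
$$\dim_e(G)\le K'+|L|=(1+2\delta+o(1))K.\tag{5}$$

We show that the algorithm leaves some layer unchosen. Let $L'$ consist of $L$ and the first layer, and write
$$g(\Gamma)=H(\Gamma\cup L'),\qquad\Psi(\Gamma)=H(\Gamma)-g(\Gamma).$$
By Lemma 2.2, $\Psi$ never increases during the run, and it is either $0$ or at least $1$. By Lemma 4.6(2), every nonsingleton class of $\Pi(\Gamma\cup L')$ is a pair $\{\xi u^0,\xi u^1\}$ in which $\xi$ is a row. Thus $g(\Gamma)$ is the number of these pairs.

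Call a layer *free* if it is not in $\Gamma\cup L'$. By Lemma 4.6(1), the pairs are divided equally among the free layers. Suppose that at least $(1+\delta)K$ layers are free and that the algorithm chooses a free layer $v$, with gain $D=\Delta_vH(\Gamma)>0$.

The old rectangles have a fractional cover of weight at most $K$. So one of them distinguishes at least $g(\Gamma)/K$ of the pairs. Lemma 2.2 and the greedy rule now give
$$D\ge\frac{g(\Gamma)}K\qquad\text{and}\qquad D\ge\frac{\Psi(\Gamma)}{|L'|}.$$
Choosing $v$ decreases $g$ by at most $g(\Gamma)/((1+\delta)K)\le D/(1+\delta)$. It therefore decreases $\Psi$ by at least
$$\frac{\delta D}{1+\delta}\ge\frac{\delta}{(1+\delta)|L'|}\,\Psi(\Gamma).$$
The left side is positive, so $\Psi(\Gamma)\ge1$ before such a step. As $\Psi(\emptyset)\le m\log_2m$, there are only $O(|L'|\log m)=O(\log^2\nu)$ such steps.

Bringing the number of free layers from $K'-1$ to below $(1+\delta)K$ would take at least $\delta K-1\ge\delta\nu-1$ such steps. So for large $\nu$, some layer is never chosen.

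By Lemma 4.6(3), either the output has at least $M+K'$ vertices, or its old rectangles cover that layer. In both cases it has at least $\tau>(2-\delta)K\ln N$ vertices. Comparing with (5) and using $n=O(N)$ completes the proof. □
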